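Claude

*Autonomous unpublished manuscript*

# WHEN STABILITY IMPLIES SOLVABILITY FOR VARIATIONAL INEQUALITIES IN HILBERT SPACE: A CHARACTERIZATION VIA THE IMPLICIT LAGRANGIAN

**ABSTRACT**

We study the variational inequality $q\in Ax+\partial f(x)$ in a real Hilbert space, where $A$ is bounded linear and $f$ is closed proper convex. We determine the operators $A$ for which, whatever $f$ is, uniformly continuous dependence of solutions on $q$ forces a solution to exist for every $q$. They are exactly the compact perturbations of monotone operators and the compact perturbations of symmetric operators. The same condition is necessary and sufficient for a local Lipschitz estimate to imply strong regularity of complementarity problems over all closed convex cones. It is also necessary and sufficient for a global Lipschitz estimate to imply, for all $f$ and $q$, that the stationary points of the implicit Lagrangian are solutions. Under a Lipschitz estimate, the existence results extend to continuously differentiable maps whose derivatives lie in the two classes.

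**KEY WORDS.** Variational inequality, complementarity problem, implicit Lagrangian, invariance of domain, strong regularity.

## 1 Introduction

In finite dimensions, uniqueness often gives existence for free. A complementarity problem can be written as a continuous equation, and Brouwer's invariance of domain theorem then converts injectivity into local solvability. This principle underlies the stability theories of Kojima [Koj80] and Kummer [Kum91]. [For the opposite direction, from solvability to uniqueness, see Ma and Sun [MSu25].] In Hilbert space the principle fails even for linear equations, as the unilateral shift shows. The standard existence theory there rests on monotonicity, possibly relaxed by compactness (see [Min62], [LiS67], [Bre68]).

A separate line of work turns complementarity problems into minimization problems. Mangasarian and Solodov [MaS93] introduced the implicit Lagrangian for the nonnegative orthant. Tseng, Yamashita and Fukushima [TYF96] extended it to arbitrary closed convex cones and showed it to be comparable to the squared natural residual. They also proved that its stationary points are solutions under a positive definiteness condition, and remarked that their analysis largely carries over to Hilbert space. The function was later extended to variational inequalities under the name D-gap function (see [Pen97], [YTF97], [Sol03]).

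These two subjects suggest several questions. For which operators does Brouwer's principle survive in Hilbert space, regardless of the constraint? Is monotonicity up to a compact error the only mechanism? When is every stable problem equivalent to finding a stationary point of the implicit Lagrangian? We show that there is exactly one further mechanism, that the implicit Lagrangian supplies it, and that the first and third questions have the same answer.

Let $X\ne\{0\}$ be a real Hilbert space, $A$ a bounded linear operator on $X$, and $f:X\to(-\infty,\infty]$ a closed proper convex function. Given $q\in X$, our problem is

$$\text{[VI]}\qquad \text{Find an } x\in X \text{ satisfying}\quad q\in Ax+\partial f(x).$$

If $f$ is the indicator of a closed convex cone $\mathcal K$ with polar $\mathcal K^\circ$, this is the complementarity problem

$$\text{[CP]}\qquad \text{Find an } x\in X \text{ satisfying}\quad x\in\mathcal K,\quad q-Ax\in\mathcal K^\circ,\quad \langle x,q-Ax\rangle=0.$$

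We call $(x,q)$ a *solution pair* if $x$ solves VI for $q$. We say that $(A,f)$ is

- *stable* if $x_k-x_k'\to0$ for any two sequences of solution pairs $(x_k,q_k)$, $(x_k',q_k')$ with $q_k-q_k'\to0$;
- *Lipschitz stable* if, for some $\sigma>0$, any two solution pairs satisfy
$$\|q-q'\|\ge\sigma\|x-x'\|;\tag{1}$$
- *solvable* if VI has a solution for every $q\in X$.

Both stability properties imply uniqueness, but they concern only those $q$ for which a solution happens to exist. We say that $(A,f)$ is *Lipschitz stable near* a solution pair $(\bar x,\bar q)$ if (1) holds for the solution pairs in some neighborhood of it. It is *solvable near* $(\bar x,\bar q)$ if each neighborhood of $\bar x$ contains a solution for all $q$ close enough to $\bar q$. The two local properties together constitute Robinson's strong regularity [Rob80].

Finally, we call $A$ **admissible** if

$$A=M+C,\qquad C \text{ compact},\qquad M \text{ either monotone or symmetric.}$$

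[Monotone means $\langle Mx,x\rangle\ge0$ for all $x$. In the symmetric case there is no restriction on the spectrum of $M$.]

Our results are the following. First, if $A$ is admissible, then stability implies solvability, and local Lipschitz stability implies local solvability (see Theorem 3.1). Second, if $A$ is admissible and $(A,f)$ is Lipschitz stable, then the solution is the only stationary point of the implicit Lagrangian, and steepest descent finds it at a linear rate (see Theorem 4.1). Third, for *every* nonadmissible $A$, each of these implications fails for some $f$, and the local one fails already for CP (see Theorem 5.1). Together these give our main result, the characterization in Theorem 5.2. Lastly, under a Lipschitz estimate, we extend the existence results to nonlinear problems, including the generalized complementarity problem of [TYF96] (see Theorems 6.1 and 6.2).

The monotone case of Theorem 3.1 is a variant of the classical theorems of Minty and Schauder. The symmetric case needs another idea, since the problem is then in general neither a minimization problem nor a compact perturbation of a monotone one. We apply steepest descent to the implicit Lagrangian of the *adjoint* problem $(A^*,f)$. Stability of $(A,f)$ makes this produce approximate adjoint solutions that depend continuously on the data. With the adjoint data as the new unknown, VI becomes, up to a small error, an equation of the form identity plus compact, to which Borsuk's theorem applies.

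Regarding notation, all operators denoted by $A$, $B$, $C$ or $M$ are bounded linear, and $B^*$ is the adjoint of $B$. We give $X\times X$ the product Hilbert norm, and write $D_\delta$ for the closed ball of radius $\delta$ about the origin of $X$. Standard facts on proximal maps and maximal monotone operators can be found in [BaC17].

## 2 Properties of the Implicit Lagrangian

Let $\Gamma=\{(y,w): w\in\partial f(y)\}$, a nonempty closed set. For any operator $B$, define the linear map
$$\Phi_B(y,w)=By+w.$$
The linear isomorphism $(y,w)\mapsto(y,By+w)$ carries $\Gamma$ onto the set of solution pairs of $(B,f)$. Hence $(B,f)$ is stable if and only if
$$\Phi_B(\gamma_k)-\Phi_B(\gamma_k')\to0\quad\Longrightarrow\quad\gamma_k-\gamma_k'\to0\tag{2}$$
for sequences in $\Gamma$. It is Lipschitz stable if and only if, for some $\sigma'>0$,
$$\|\Phi_B(\gamma)-\Phi_B(\gamma')\|\ge\sigma'\|\gamma-\gamma'\|\tag{3}$$
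on $\Gamma$. If (2) (respectively, (3)) holds on a subset $\Sigma$ of $\Gamma$, we say that $(B,f)$ is stable (respectively, Lipschitz stable) *on* $\Sigma$.

For $t>0$ and $z=(u,v)\in X\times X$, let
$$\varphi_t(z)=\min_{y\in X}\Big\{f(y)-\langle v,y-u\rangle+\frac1{2t}\|y-u\|^2\Big\}.$$
The minimum is attained at $y_t=\operatorname{prox}_{tf}(u+tv)$. Put $w_t=v+(u-y_t)/t$ and $\gamma_t(z)=(y_t,w_t)$. Then $\gamma_t$ is a Lipschitz map from $X\times X$ into $\Gamma$ that fixes every point of $\Gamma$. We fix $\alpha\in(0,1)$, set $\beta=1/\alpha$, and define
$$\pi=\varphi_\alpha-\varphi_\beta.$$
When $f$ is the indicator of a cone, $\pi$ is the function $\tilde\pi_\alpha$ of [TYF96]. The next proposition is essentially known from the works cited in Section 1. We include a proof in our setting.

**Proposition 2.1** *The function $\pi$ is nonnegative and has the Lipschitz continuous gradient*
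$$\nabla\pi(z)=(w_\alpha-w_\beta,\ y_\beta-y_\alpha).$$
*There is a constant $\kappa$ such that, for all $z$, each of the four quantities*
$$\sqrt{\pi(z)},\qquad \operatorname{dist}(z,\Gamma),\qquad \|\gamma_\alpha(z)-z\|,\qquad \|\gamma_\alpha(z)-\gamma_\beta(z)\|$$
*is at most $\kappa$ times any other.*

**Proof.** Nonnegativity follows from $\alpha<\beta$. We have $\varphi_t(z)=f_t(u+tv)-\frac t2\|v\|^2$, where $f_t$ is the Moreau envelope of $f$, and $\nabla f_t(u+tv)=w_t$. Thus $\nabla\varphi_t(z)=(w_t,u-y_t)$, which gives the formula for $\nabla\pi$. Let $\ell>0$ be a Lipschitz constant of $\nabla\pi$.

We bound each of the four quantities by a multiple of the next, cyclically. Both $\pi$ and $\nabla\pi$ vanish on $\Gamma$, so $\pi(z)\le\frac\ell2\operatorname{dist}(z,\Gamma)^2$. Since $\gamma_\alpha(z)\in\Gamma$, the second quantity is at most the third. The identities $y_t+tw_t=u+tv$ give
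$$y_\alpha-u=-\alpha(w_\alpha-v),\qquad (\beta-\alpha)(w_\alpha-v)=(y_\alpha-y_\beta)+\beta(w_\alpha-w_\beta),$$
which bound the third quantity by a multiple of the fourth. The fourth equals $\|\nabla\pi(z)\|$, and
$$0\le\pi\big(z-\nabla\pi(z)/\ell\big)\le\pi(z)-\|\nabla\pi(z)\|^2/(2\ell).\qquad\square$$

The implicit Lagrangian of $(B,f)$ with data $q$ is
$$m_{B,q}(x)=\pi(x,q-Bx).$$
Its zeros are the solutions. By the chain rule,
$$\nabla m_{B,q}(x)=\Phi_{B^*}(\gamma_\alpha(z))-\Phi_{B^*}(\gamma_\beta(z)),\qquad z=(x,q-Bx).\tag{4}$$
Thus the gradient is controlled by the stability of the adjoint problem. [For the orthant, the role of the transposed matrix in stationarity conditions is well known; see [CPV89], [FaK97].]

Let $L>0$ be a Lipschitz constant of $\nabla m_{B,q}$, chosen independently of $q$, and consider the steepest descent iteration
$$x^{k+1}=x^k-\frac1L\nabla m_{B,q}(x^k).\tag{5}$$
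Each $x^k$ is a Lipschitz function of $(x^0,q)$. We write $z^k=(x^k,q-Bx^k)$ and $m_k=m_{B,q}(x^k)$.

Part (b) below is Polyak's argument [Pol63]. Su, Zhang and Zhao [SZZ26] recently used this mechanism, with a closely related proximal merit function, to compute critical points of smooth uniformly nondegenerate functions.

**Proposition 2.2**

*(a) If $(B^*,f)$ is stable, then $m_k\to0$ uniformly for $(x^0,q)$ in any bounded set.*

*(b) If $(B^*,f)$ is Lipschitz stable on $\Sigma\subset\Gamma$, there are $\lambda>0$ and $\theta\in(0,1)$, independent of $x^0$, $q$ and $k$, such that*
$$m_k\le\theta^km_0,\qquad \sum_{j<k}\|x^{j+1}-x^j\|\le\lambda\sqrt{m_0}\tag{6}$$
*whenever $\gamma_\alpha(z^j)$ and $\gamma_\beta(z^j)$ lie in $\Sigma$ for all $j<k$.*

*(c) If $(B^*,f)$ is Lipschitz stable, then $x^k$ converges at a linear rate to a solution $\rho(x^0,q)$ of $(B,f)$ with data $q$. The map $\rho$ is continuous, and*
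$$\|\rho(x,q')-x\|\le\lambda\kappa\|q'-q\|\tag{7}$$
*for every solution pair $(x,q)$ of $(B,f)$ and every $q'\in X$. In particular, $(B,f)$ is Lipschitz stable if its solutions are unique.*

**Proof.** The choice of stepsize gives
$$m_{k+1}\le m_k-\|\nabla m_{B,q}(x^k)\|^2/(2L).\tag{8}$$

(a) Let $\epsilon>0$. By (2), (4) and Proposition 2.1, there is an $\eta>0$, independent of $x$ and $q$, such that $\|\nabla m_{B,q}(x)\|\ge\eta$ whenever $m_{B,q}(x)\ge\epsilon$. By (8), $m_k<\epsilon$ for all $k>2Lm_0/\eta^2$. Moreover, $m_0$ is bounded on bounded sets.

(b) By (3), (4) and Proposition 2.1, $\|\nabla m_{B,q}(x^j)\|\ge\mu\sqrt{m_j}$ for $j<k$. Here $\mu>0$ is a constant, which we may decrease so that $\mu^2<2L$. Then (8) gives the first inequality in (6) with $\theta=1-\mu^2/(2L)$. If $m_j>0$, it also gives
$$\sqrt{m_j}-\sqrt{m_{j+1}}\ \ge\ \frac{m_j-m_{j+1}}{2\sqrt{m_j}}\ \ge\ \frac\mu4\|x^{j+1}-x^j\|.$$
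If $m_j=0$, then $x^{j+1}=x^j$. Summing gives the second inequality with $\lambda=4/\mu$.

(c) Apply (b) with $\Sigma=\Gamma$, both from $x^0$ and from $x^k$. The iterates converge to a zero $\rho(x^0,q)$ of $m_{B,q}$, and
$$\|\rho(x^0,q)-x^k\|\le\lambda\theta^{k/2}\sqrt{m_0}.$$
The convergence is uniform on bounded sets, so $\rho$ is continuous. If $(x,q)$ is a solution pair, then $\operatorname{dist}((x,q'-Bx),\Gamma)\le\|q'-q\|$, and (7) follows. If solutions are unique, any other solution pair $(x',q')$ has $x'=\rho(x,q')$, so (7) yields (1). □

## 3 Stability Implies Solvability when $A$ is Admissible

Given a solution pair $(\bar x,\bar q)$, we may replace $f$ by $f(\bar x+\cdot)-\langle\bar q-A\bar x,\cdot\rangle$. This translates all solution pairs and moves the given one to the origin, so that $0\in\Gamma$. In that case we write $\Gamma_r=\{\gamma\in\Gamma:\|\gamma\|\le r\}$.

We use the following form of Borsuk's theorem for the Leray–Schauder degree (see [Dei85, §8]). Let $h_t(c)=c+k(t,c)$, where $k:[0,1]\times D_\delta\to X$ is continuous with relatively compact range. If $h_1$ is odd and $h_t(c)\ne0$ whenever $t\in[0,1]$ and $\|c\|=\delta$, then $h_0$ has a zero.

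The next proposition reduces solvability to the construction of continuous approximate solutions for any one compact perturbation of the problem. Its homotopy is the one in the usual proof of invariance of domain.

**Proposition 3.1** *Let $(A,f)$ be stable on a closed set $\Sigma\subset\Gamma$ containing $0$. Let $A-B$ be compact and let $\delta>0$. Assume that, for every $\epsilon>0$, there is a bounded continuous map $g:D_\delta\to\Sigma$ with*
$$g(0)=0,\qquad \|\Phi_B(g(c))-c\|\le\epsilon\quad\forall c\in D_\delta.\tag{9}$$
*Then $\Phi_A(\Sigma)$ is a neighborhood of $0$.*

**Proof.** By stability, there is an $\eta>0$ such that, for $\gamma,\gamma'\in\Sigma$,
$$\|\Phi_B(\gamma)-\Phi_B(\gamma')\|>\delta/2\quad\Longrightarrow\quad\|\Phi_A(\gamma)-\Phi_A(\gamma')\|>3\eta.\tag{10}$$
Fix $q\in D_\eta$ and a positive $\epsilon<\min\{\eta,\delta/4\}$. Write $g(c)=(y(c),w(c))$ and define
$$\Theta(c)=c+(A-B)y(c).$$
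Then $\Theta(0)=0$, and (9) gives $\|\Theta(c)-\Phi_A(g(c))\|\le\epsilon$.

If $c,c'\in D_\delta$ and $\|c-c'\|=\delta$, then (9) shows that $g(c)$ and $g(c')$ satisfy the hypothesis of (10). Hence $\|\Theta(c)-\Theta(c')\|>\eta$. It follows that
$$h_t(c)=\Theta\Big(\frac{c}{1+t}\Big)-\Theta\Big(\frac{-tc}{1+t}\Big)-(1-t)q$$
is nonzero for $\|c\|=\delta$ and $t\in[0,1]$. The map $(t,c)\mapsto h_t(c)-c$ has relatively compact range, since $y(\cdot)$ is bounded and $A-B$ is compact. Also, $h_1$ is odd. By Borsuk's theorem, $\Theta(c)=q$ for some $c$, and so $\|\Phi_A(g(c))-q\|\le\epsilon$.

Since $\eta$ does not depend on $\epsilon$, we obtain a sequence $\gamma_j\in\Sigma$ with $\Phi_A(\gamma_j)\to q$. By stability it is Cauchy, and its limit $\gamma\in\Sigma$ satisfies $\Phi_A(\gamma)=q$. □

We can now prove the existence theorem.

**Theorem 3.1** *Let $A$ be admissible and let $f$ be closed proper convex.*

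*(a) If $(A,f)$ is stable, then it is solvable.*

*(b) If $(A,f)$ is Lipschitz stable near a solution pair, then it is solvable near that pair.*

**Proof.** In (a), the set $\Phi_A(\Gamma)$ is nonempty, and it is closed by stability. So it suffices to show that it is open. After translation, we may therefore assume in both parts that $0\in\Gamma$. For (a) we must show that $\Phi_A(\Gamma)$ is a neighborhood of $0$. For (b) we must show the same of $\Phi_A(\Gamma_r)$ for every small $r>0$.

*Case 1: $A=M+C$ with $M$ monotone and $C$ compact.* In both parts, $(A,f)$ is stable on $\Gamma_r$ for all small $r>0$. Fix such an $r$ and let $B=M+C^*C$. Then $A-B=(I-C^*)C$ is compact and $B+\partial f$ is maximal monotone. By Minty's theorem, for each $t>0$ and $c\in X$ there is a unique $g(c)=(y,w)\in\Gamma$ with
$$By+w+ty=c.$$
The map $g$ is Lipschitz and $g(0)=0$. Taking the inner product with $y$ and using $\langle w,y\rangle\ge0$, we obtain
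$$\|Cy\|^2+t\|y\|^2\le\|c\|\,\|y\|.$$
Since $\Phi_A(g(c))=c-ty+(I-C^*)Cy$, the equality $\|g(c)\|=r$ would imply
$$\|\Phi_A(g(c))\|\le2\|c\|+(1+\|C\|)\sqrt{r\|c\|}.$$
By stability, $\|\Phi_A(\gamma)\|$ is bounded away from zero for $\gamma\in\Gamma$ with $\|\gamma\|=r$. Hence there is a $\delta>0$, independent of $t$, such that $\|g(c)\|\neq r$ on $D_\delta$. By connectedness, $g(D_\delta)\subset\Gamma_r$. Thus (9) holds with $\epsilon=tr$, and Proposition 3.1 applies with $\Sigma=\Gamma_r$.

*Case 2: $A=M+C$ with $M$ symmetric and $C$ compact.* Let $B=A^*$. Then $A-B$ is compact and $B^*=A$. For $c\in X$, run (5) with data $q=c$ from $x^0=0$, and put
$$g_k(c)=\gamma_\alpha(z^k).$$
Each $g_k$ is a Lipschitz map into $\Gamma$ with $g_k(0)=0$. Since $\Phi_B(z^k)=c$, Proposition 2.1 gives
$$\|\Phi_B(g_k(c))-c\|\le\kappa\|\Phi_B\|\sqrt{m_k}.\tag{11}$$

In part (a), the right side of (11) tends to zero uniformly on $D_1$, by Proposition 2.2(a). So Proposition 3.1 applies with $\Sigma=\Gamma$ and $\delta=1$. [No bound on $g_k$ uniform in $k$ is needed.]

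In part (b), let $r$ be so small that $(A,f)$ is Lipschitz stable on $\Gamma_r$, and take $\lambda$ and $\theta$ from Proposition 2.2(b). Choose $s>0$ so that $\gamma_\alpha$ and $\gamma_\beta$ map $(x,c-Bx)$ into $\Gamma_r$ for all $x,c\in D_s$. Let $\delta=\min\{s,s/(\lambda\kappa)\}$. For $c\in D_\delta$ we have
$$\sqrt{m_0}\le\kappa\operatorname{dist}((0,c),\Gamma)\le\kappa\delta.$$
By (6) and induction, $x^k\in D_s$ and $m_k\le\theta^k\kappa^2\delta^2$ for all $k$. Hence $g_k(D_\delta)\subset\Gamma_r$ and, in view of (11), Proposition 3.1 applies with $\Sigma=\Gamma_r$. □

As an example of Case 2, let $\Omega\subset\Re^n$ be a bounded open set, let $X=H_0^1(\Omega)$, and let
$$\langle Ax,x'\rangle=\int_\Omega a\,\nabla x\cdot\nabla x'+(b\cdot\nabla x)\,x',$$
where $a$ and $b$ are bounded measurable and $a$ may change sign. The first term is symmetric, and the second is compact by Rellich's theorem. Thus, under any closed convex constraint, an estimate of the form (1) proves existence.

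As another example, suppose $\phi:X\to\Re$ has an $\ell$-Lipschitz gradient and $C$ is compact. Taking $f=\phi+\frac\ell2\|\cdot\|^2$ and $A=C-\ell I$ shows that $\nabla\phi+C$ is onto whenever it is injective with a uniformly continuous inverse on its range.

It is essential in Case 2 that $\partial f$ be a subdifferential. If $U$ is the unilateral shift on $\ell^2$, then $I+U$ is maximal monotone, yet its sum with the symmetric operator $-I$ is an isometry that is not onto.

## 4 Equivalence of Stationary Points of $m_{A,q}$ to Solutions to VI

By (4), the stationary points of $m_{A,q}$ are governed by $(A^*,f)$. We now show that, for admissible $A$, Lipschitz stability passes from $(A,f)$ to $(A^*,f)$.

We use one consequence of the area formula (see [EvG92, Ch. 3]): under a Lipschitz map from a subset of $\Re^n$ into $\Re^n$, almost every point has an at most countable preimage.

**Proposition 4.1** *If $(A,f)$ and $(B,f)$ are Lipschitz stable and $B-A^*$ is compact, then $(A^*,f)$ is Lipschitz stable.*

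**Proof.** Lipschitz stability with constant $\sigma$ survives, with a smaller constant, any perturbation of the operator of norm less than $\sigma$. Compact operators are norm limits of operators of finite rank. We may therefore assume that the range of $B-A^*$ lies in a finite-dimensional subspace $E\neq\{0\}$.

Since $(A,f)$ is Lipschitz stable, Proposition 2.2(c) provides a map $\rho$ for the problem $(A^*,f)$, and it suffices to show that solutions of $(A^*,f)$ are unique. Suppose $x_1\ne x_2$ are solutions for the same data $c_0$. By (7), $\rho(x_1,c)\ne\rho(x_2,c)$ for all $c$ near $c_0$. For such $c$, the image of the segment $[x_1,x_2]$ under $\rho(\cdot,c)$ is a connected set of solutions with more than one point. So $(A^*,f)$ has uncountably many solutions for every $c$ near $c_0$.

On the other hand, let
$$N=\{\gamma\in\Gamma:\Phi_{A^*}(\gamma)\in c_0+E\}.$$
The map $\Phi_B$ takes $N$ into $c_0+E$ and, by (3), is injective on $N$ with a Lipschitz inverse. Hence $\Phi_{A^*}\circ(\Phi_B|_N)^{-1}$ is a Lipschitz map from a subset of $c_0+E$ into $c_0+E$. By the area formula, $(A^*,f)$ has at most countably many solutions for almost every $c\in c_0+E$. This is a contradiction. □

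**Theorem 4.1** *Let $A$ be admissible and let $(A,f)$ be Lipschitz stable. Then $(A^*,f)$ is Lipschitz stable. For every $q$, the solution to VI is the only stationary point of $m_{A,q}$, and the iteration (5) with $B=A$ converges to it at a linear rate from any starting point.*

**Proof.** If $A$ is symmetric plus compact, the first assertion is Proposition 4.1 with $B=A$.

Suppose instead that $A=M+C$ with $M$ monotone and $C$ compact, and let $B_0=M+C^*C$. Let $(y,w)$ be the difference of two points of $\Gamma$, and let $p=B_0y+w$. Monotonicity gives $\|Cy\|^2\le\langle p,y\rangle$. So, by (1),
$$\sigma\|y\|\le\|Ay+w\|=\|p+(I-C^*)Cy\|\le\|p\|+(1+\|C\|)\sqrt{\|p\|\,\|y\|}.$$
Thus $\|p\|$ is at least a fixed positive multiple of $\|y\|$, which means that $(B_0,f)$ is Lipschitz stable.

Let $\rho$ be the map that Proposition 2.2(c) then provides for $(B_0^*,f)$. If $x_1$ and $x_2$ solve $(B_0^*,f)$ for the same data $c$, monotonicity of $B_0^*+\partial f$ gives
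$$\big\langle x_1-x_2,\ \rho\big(x_2,c+t(x_1-x_2)\big)-x_1\big\rangle\ge0\qquad\forall t>0.$$
Letting $t\to0$ and using (7), we obtain $x_1=x_2$. Hence $(B_0^*,f)$ is Lipschitz stable, and Proposition 4.1 applies with $B=B_0^*$.

In either case, (3) and (4) show that $\nabla m_{A,q}(x)=0$ only if $\gamma_\alpha(z)=\gamma_\beta(z)$, where $z=(x,q-Ax)$. By Proposition 2.1, this means that $x$ solves VI. Conversely, a solution minimizes $m_{A,q}$ and so is stationary. The convergence follows from Proposition 2.2(c). □

Unlike [TYF96, Theorem 4.1], this result assumes no positive definiteness, with or without scaling.

## 5 Necessity of Admissibility

A nonadmissible operator is negative in infinitely many directions and skew in infinitely many directions. These two families of directions may be unrelated. The next proposition mixes them so that both effects occur on the same planes. The inductive selection is in the spirit of compression results for the essential numerical range (see [Bou03]). We write
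$$P=\tfrac12(A+A^*),\qquad S=\tfrac12(A-A^*).$$

**Proposition 5.1** *If $A$ is not admissible, there are a scalar $b>0$ and an orthonormal system $e_0,e_0',e_1,e_1',\dots$ such that the planes $E_k=\operatorname{span}\{e_k,e_k'\}$ satisfy:*

*(i) $\langle Ax,x'\rangle=0$ whenever $x\in E_j$, $x'\in E_k$ and $j\ne k$;*

*(ii) $\langle Ax,x\rangle\le-2b\|x\|^2$ for all $x\in E_k$;*

*(iii) $\langle Se_k,e_k'\rangle=b$.*

**Proof.** Write $P=P_+-P_-$, the decomposition into positive and negative parts. Since $A+P_-$ is monotone and $A-S$ is symmetric, neither $P_-$ nor $S$ is compact. By the spectral theorem for $P$ and for $S^*S$, there are an $a>0$ and infinite-dimensional closed subspaces $N$ and $N'$ with
$$\langle Ax,x\rangle\le-2a\|x\|^2\quad\forall x\in N,\qquad\quad \|Sx\|\ge a\|x\|\quad\forall x\in N'.$$
Choose $b\in(0,a/2]$ so that $(b/a)(2a+\|A\|)\le a$.

Suppose $E_0,\dots,E_{k-1}$ have been chosen. Let $Y$ be the orthogonal complement of the span of these planes and their images under $A$ and $A^*$. As $Y$ has finite codimension, there is a unit vector $p\in N'\cap Y$ with $Sp\in Y$. Let $p'=Sp/\|Sp\|$, which is orthogonal to $p$.

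Next choose orthonormal vectors $n,n'\in N\cap Y$ that are orthogonal to $p$, to $p'$ and to their images under $A$ and $A^*$, and that satisfy $\langle Sn,n'\rangle=0$. Each choice involves only finitely many linear conditions. With $\tau=b/\|Sp\|\le b/a$, put
$$e_k=\sqrt{1-\tau}\,n+\sqrt\tau\,p,\qquad e_k'=\sqrt{1-\tau}\,n'+\sqrt\tau\,p'.$$
These vectors are orthonormal and lie in $Y$, which gives (i). For $x\in E_k$,
$$\langle Ax,x\rangle\le\big(-2a(1-\tau)+\tau\|A\|\big)\|x\|^2\le-a\|x\|^2,$$
which gives (ii). Finally, $\langle Se_k,e_k'\rangle=\tau\|Sp\|=b$. □

Property (ii) leaves enough room for a convex function to turn the compression of $A$ into an operator containing a shift.

**Theorem 5.1** *Assume $A$ is not admissible.*

*(a) There is a closed proper convex $f$ such that $(A,f)$ is Lipschitz stable but not solvable. For this $f$, solutions of $(A^*,f)$ are not unique and, for some $q$, $m_{A,q}$ has a stationary point that does not solve VI.*

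*(b) There are a closed convex cone $\mathcal K$ and a solution pair of CP near which CP is Lipschitz stable but not solvable.*

**Proof.** Let $V$ be the closed span of $E_1,E_2,\dots$, and identify $\sum_{k\ge1}(\xi_ke_k+\eta_ke_k')$ with $(\xi,\eta)\in\ell^2\times\ell^2$. Let $A_V$, $P_V$, $S_V$ be the compressions of $A$, $P$, $S$ to $V$. By Proposition 5.1,
$$\langle P_Vx,x\rangle\le-2b\|x\|^2,\qquad S_V(\xi,\eta)=b(-\eta,\xi).$$
Let $U(\xi_1,\xi_2,\dots)=(0,\xi_1,\xi_2,\dots)$. The operator
$$W(\xi,\eta)=b\big((U^*-I)\eta,\ (U-I)\xi\big)$$
is symmetric with norm at most $2b$. Hence $Q=W-P_V$ is symmetric and positive semidefinite on $V$. The operator $T=A_V+Q=S_V+W$ is given by
$$T(\xi,\eta)=b\big((U^*-2I)\eta,\ U\xi\big).$$
Therefore
$$\|Tx\|\ge b\|x\|\quad\forall x\in V,\qquad\quad T^*e_1'=0.\tag{12}$$

(a) Let $f(x)=\frac12\langle Qx,x\rangle$ for $x\in V$, and $f(x)=\infty$ otherwise. Then $\partial f(x)=Qx+V^\perp$ for $x\in V$. So $(x,q)$ is a solution pair exactly when $x\in V$ and $Tx$ is the projection of $q$ onto $V$. By (12), the estimate (1) holds with $\sigma=b$, and there is no solution for $q=e_1'$.

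Also by (12), both $0$ and $e_1'$ solve $(A^*,f)$ with data $0$. Thus $\gamma=(y,w)=(e_1',-A^*e_1')$ lies in $\Gamma$. Define $z=(u,v)$ by
$$u+\alpha v=y+\alpha w,\qquad u+\beta v=0.$$
Then $\gamma_\alpha(z)=\gamma$ and $\gamma_\beta(z)=0$, so $z\notin\Gamma$. For $q=Au+v$, the point $u$ therefore does not solve VI, while (4) gives $\nabla m_{A,q}(u)=\Phi_{A^*}(\gamma)=0$.

(b) Let $V'=E_0\oplus V$, let $J$ be the orthogonal projection onto $V'$, and let
$$\mathcal K=\{se_0+te_0'+h:\ h\in V,\ s\ge0,\ t\ge0,\ 2st\ge\langle Qh,h\rangle\}.$$
This is a closed convex cone, since the three inequalities are together equivalent to $\sqrt{2\langle Qh,h\rangle+(s-t)^2}\le s+t$. The point $\bar x=e_0$ solves CP for $\bar q=Ae_0-e_0'$.

In the region $s>0$ of $V'$, the cone is given by $\chi\le0$, where
$$\chi=\frac{\langle Qh,h\rangle}{2s}-t,\qquad \nabla\chi=-\frac{\langle Qh,h\rangle}{2s^2}\,e_0-e_0'+\frac{Qh}{s}.$$
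The function $\chi$ is smooth and convex there, with nonzero gradient. So, for any solution pair $(x,q)$ near $(\bar x,\bar q)$,
$$J(q-Ax)=\nu\nabla\chi(x),\qquad\nu\ge0,\qquad\nu\chi(x)=0.$$
Here $\nu=-\langle q-Ax,e_0'\rangle$ is close to $1$, so $\chi(x)=0$. Writing $\zeta=(s,\nu,h)$, we obtain
$$x=x(\zeta):=se_0+\frac{\langle Qh,h\rangle}{2s}\,e_0'+h,\qquad Jq=\Xi(\zeta):=JAx(\zeta)+\nu\nabla\chi(x(\zeta)),$$
with $\zeta$ close to $\bar\zeta=(1,1,0)$. The map $\Xi$ is smooth near $\bar\zeta$ and, by Proposition 5.1(i),
$$\Xi'(\bar\zeta)(\dot s,\dot\nu,\dot h)=\dot s\,JAe_0-\dot\nu\,e_0'+T\dot h.$$
By (i) and (ii), $JAe_0$ and $e_0'$ form a basis of $E_0$. Together with (12), this shows that $\Xi'(\bar\zeta)$ is bounded below and that its range is orthogonal to $e_1'$.

By continuity of $\Xi'$, there is a $\mu>0$ with $\|\Xi(\zeta)-\Xi(\zeta')\|\ge\mu\|\zeta-\zeta'\|$ near $\bar\zeta$. Since $x(\cdot)$ is locally Lipschitz, CP is Lipschitz stable near $(\bar x,\bar q)$.

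Suppose it were also solvable near this pair. Then, for small $\epsilon>0$, the data $\bar q+\epsilon e_1'$ would yield a $\zeta$ with $\Xi(\zeta)-\Xi(\bar\zeta)=\epsilon e_1'$ and $\|\zeta-\bar\zeta\|\le\epsilon/\mu$. This gives the contradiction
$$\epsilon=\langle\Xi(\zeta)-\Xi(\bar\zeta),e_1'\rangle=o(\|\zeta-\bar\zeta\|)=o(\epsilon).\qquad\square$$

We have arrived at our main result.

**Theorem 5.2** *For a bounded linear operator $A$ on a real Hilbert space, the following statements are equivalent. In them, $f$ ranges over all closed proper convex functions.*

*(a) $A$ is a compact perturbation of a monotone operator or of a symmetric operator.*

*(b) Whenever $(A,f)$ is stable, it is solvable.*

*(c) Whenever $(A,f)$ is Lipschitz stable, it is solvable.*

*(d) Whenever $(A,f)$ is Lipschitz stable near a solution pair, it is solvable near that pair.*

*(e) For every closed convex cone, whenever CP is Lipschitz stable near a solution pair, it is solvable near that pair.*

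*(f) Whenever $(A,f)$ is Lipschitz stable, so is $(A^*,f)$.*

*(g) Whenever $(A,f)$ is Lipschitz stable, every stationary point of $m_{A,q}$ solves VI, for every $q$.*

**Proof.** By Theorems 3.1 and 4.1, (a) implies each of the other statements. If (a) fails, then Theorem 5.1(a) refutes (b), (c), (f) and (g), and Theorem 5.1(b) refutes (d) and (e). □

## 6 Nonlinear Problems and GNCP

We now replace $Ax$ in VI by $F(x)$, where $F:X\to X$ is continuously Fréchet differentiable, and keep the terminology of Section 1. Let $d(A)$ be the distance in operator norm from $A$ to the set of admissible operators. The next theorem shows that $F'(x)$ need only be admissible up to an error smaller than the stability constant. The perturbation step follows Robinson [Rob80].

**Theorem 6.1**

*(a) If the solution pairs of $(F,f)$ near a solution pair $(\bar x,\bar q)$ satisfy (1) with $\sigma>d(F'(\bar x))$, then $(F,f)$ is solvable near $(\bar x,\bar q)$.*

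*(b) If all solution pairs satisfy (1) and $d(F'(x))<\sigma$ for every $x$, then $(F,f)$ has exactly one solution for every $q$.*

**Proof.** (a) After translation, $\bar x=\bar q=0$, $F(0)=0$ and $0\in\Gamma$. Choose an admissible $A$ and a scalar $\nu$ with $\|F'(0)-A\|<\nu<\sigma$. Let $R=F-A$ and
$$\Psi_t(y,w)=Ay+tR(y)+w,\qquad t\in[0,1].$$
For all small $r>0$, the map $R$ is $\nu$-Lipschitz on $D_r$, and (1) gives
$$\|\Psi_t(y,w)-\Psi_t(y',w')\|\ge(\sigma-\nu)\|y-y'\|\quad\text{on }\Gamma_r,\quad\forall t\in[0,1].\tag{13}$$
By Theorem 3.1(b), $\Psi_0(\Gamma_r)$ is a neighborhood of $0$.

Suppose $\Psi_t(\Gamma_r)\supset D_\delta$. For $c\in D_\delta$, let $y(c)$ be the first component of its preimage in $\Gamma_r$. By (13), $y(\cdot)$ has Lipschitz constant $1/(\sigma-\nu)$ and $y(0)=0$. If $t'\in[0,1]$ satisfies $|t'-t|\le(\sigma-\nu)/(2\nu)$ and $q\in D_{\delta/2}$, then
$$c\mapsto q-(t'-t)R(y(c))$$
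is a contraction of $D_\delta$ into itself. Its fixed point shows that $q\in\Psi_{t'}(\Gamma_r)$. After finitely many such steps we find that $\Psi_1(\Gamma_r)$ is a neighborhood of $0$.

(b) The set of $q$ admitting a solution is nonempty, closed by (1), and open by (a). Uniqueness follows from (1). □

The inequality $d<\sigma$ cannot be relaxed to $d\le\sigma$. Indeed, for $F=U$ and $f=0$ we have $\sigma=1$ and $d(U)\le\|U\|=1$, but $U$ is not onto.

Finally, consider the generalized nonlinear complementarity problem of [TYF96], with a perturbation $q$:

$$\text{[GNCP]}\qquad \text{Find an } x\in X \text{ satisfying}\quad G(x)\in\mathcal K,\quad H(x)+q\in\mathcal K^\circ,\quad\langle G(x),H(x)+q\rangle=0.$$

**Theorem 6.2** *Let $\mathcal K$ be a closed convex cone, and let $G,H:X\to X$ be continuously differentiable with $G^{-1}(\mathcal K)\ne\emptyset$. Assume that, for every $x$, $G'(x)$ is invertible and $-H'(x)G'(x)^{-1}$ is admissible. If the solution pairs of GNCP satisfy (1) for some $\sigma>0$, then GNCP has exactly one solution for every $q$.*

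**Proof.** Any $x\in G^{-1}(\mathcal K)$ solves GNCP for $q=-H(x)$. So the set of $q$ admitting a solution is nonempty, and it is closed by (1).

Near a solution pair $(\bar x,\bar q)$, the map $G$ is a diffeomorphism. The substitution $y=G(x)$ turns GNCP into $q\in F(y)+\partial f(y)$, where $F=-H\circ G^{-1}$ and $f$ is the indicator of $\mathcal K$. Since $G$ is locally Lipschitz, this problem is Lipschitz stable near $(G(\bar x),\bar q)$. Also, $d(F'(G(\bar x)))=0$. The proof of Theorem 6.1(a) uses $F$ only near $G(\bar x)$, so it applies and shows that the set is open. Uniqueness follows from (1). □

Condition B2 of [TYF96] requires $-H'(x)G'(x)^{-1}$ to be positive definite, which falls in the monotone class. In Theorem 6.2 this operator may instead be symmetric and indefinite up to a compact error, and the class may change from point to point.

## 7 Conclusion and Extensions

We have identified all bounded linear operators for which stability of a variational inequality in Hilbert space implies its solvability, for every convex term. Up to compact perturbations there are two kinds, the monotone and the symmetric. For the second kind, the implicit Lagrangian of the adjoint problem takes over the role that Minty's theorem plays for the first. The same operators are exactly those for which every Lipschitz stable problem reduces to finding a stationary point of its own implicit Lagrangian.

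Three questions are not settled here. First, our global theorem allows any uniform modulus of stability, whereas our local theorem assumes a Lipschitz one, which we use to keep the descent iterates in a small ball. We do not know whether an arbitrary modulus suffices locally for every admissible operator. Second, our counterexample over a cone is local. We have not characterized the operators for which global stability implies solvability when only cones are allowed. Third, one may fix $f$ and ask when stability implies solvability for every $A$.

## References

[BaC17] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, Cham, 2017.

[Bou03] J.-C. Bourin, Compressions and Pinchings, *Journal of Operator Theory*, 50 (2003), 211–220.

[Bre68] H. Brezis, Équations et Inéquations Non Linéaires dans les Espaces Vectoriels en Dualité, *Annales de l'Institut Fourier*, 18 (1968), 115–175.

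[CPV89] R. W. Cottle, J.-S. Pang, and V. Venkateswaran, Sufficient Matrices and the Linear Complementarity Problem, *Linear Algebra and its Applications*, 114/115 (1989), 231–249.

[Dei85] K. Deimling, *Nonlinear Functional Analysis*, Springer, Berlin, 1985.

[EvG92] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[FaK97] F. Facchinei and C. Kanzow, On Unconstrained and Constrained Stationary Points of the Implicit Lagrangian, *Journal of Optimization Theory and Applications*, 92 (1997), 99–115.

[Koj80] M. Kojima, Strongly Stable Stationary Solutions in Nonlinear Programs, in *Analysis and Computation of Fixed Points*, Edited by S. M. Robinson, Academic Press, New York, 1980, 93–138.

[Kum91] B. Kummer, Lipschitzian Inverse Functions, Directional Derivatives, and Applications in $C^{1,1}$ Optimization, *Journal of Optimization Theory and Applications*, 70 (1991), 561–582.

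[LiS67] J.-L. Lions and G. Stampacchia, Variational Inequalities, *Communications on Pure and Applied Mathematics*, 20 (1967), 493–519.

[MSu25] J. Ma and D. Sun, The Aubin Property for Generalized Equations over $C^2$-Cone Reducible Sets, arXiv:2509.14194 (2025; revised 2026).

[MaS93] O. L. Mangasarian and M. V. Solodov, Nonlinear Complementarity as Unconstrained and Constrained Minimization, *Mathematical Programming*, 62 (1993), 277–297.

[Min62] G. J. Minty, Monotone (Nonlinear) Operators in Hilbert Space, *Duke Mathematical Journal*, 29 (1962), 341–346.

[Pen97] J.-M. Peng, Equivalence of Variational Inequality Problems to Unconstrained Minimization, *Mathematical Programming*, 78 (1997), 347–355.

[Pol63] B. T. Polyak, Gradient Methods for the Minimisation of Functionals, *USSR Computational Mathematics and Mathematical Physics*, 3 (1963), 864–878.

[Rob80] S. M. Robinson, Strongly Regular Generalized Equations, *Mathematics of Operations Research*, 5 (1980), 43–62.

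[Sol03] M. V. Solodov, Merit Functions and Error Bounds for Generalized Variational Inequalities, *Journal of Mathematical Analysis and Applications*, 287 (2003), 405–414.

[SZZ26] H. Su, L. Zhang, and J. Zhao, First-Order Optimization under Uniform Nondegeneracy: Geometry, Computation, and Information, arXiv:2609.06946 (2026).

[TYF96] P. Tseng, N. Yamashita, and M. Fukushima, Equivalence of Complementarity Problems to Differentiable Minimization: A Unified Approach, *SIAM Journal on Optimization*, 6 (1996), 446–460. [Numbering refers to the preprint of January 30, 1994.]

[YTF97] N. Yamashita, K. Taji, and M. Fukushima, Unconstrained Optimization Reformulations of Variational Inequality Problems, *Journal of Optimization Theory and Applications*, 92 (1997), 439–456.
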